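# EXACT STORAGE PROBABILITY OF THE DECOUPLED LINEAR ASSOCIATIVE MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear associative memory is a $d\times d$ matrix that must rank the correct output first for each of $p$ inputs. With Gaussian embeddings its capacity is $p\log p\sim d^2/2$. This holds both when the inputs share their candidate outputs and in the decoupled problem of Giorlandino, Goldt and Maillard, where each input has its own. We solve the decoupled problem exactly, giving its storage probability for every $p$ and $d$ in a formula that extends Cover's theorem. For large $d$, the formula determines the median capacity to within one association, a Gaussian critical window of width $d/(\sqrt8\log d)$, and the large deviations on both sides. In this problem, no model that is linear in $d^2$ parameters, with features chosen independently of the outputs, does better at any size. For the original problem with shared Gaussian outputs, we prove that at every fixed positive load below capacity the failure probability is $((2\mathrm e+o(1))\log d/d)^{d/2}$. Its ratio to the decoupled failure probability tends to one.

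## 1 INTRODUCTION

Linear associative memories are a standard minimal model of factual recall in language models (Cabannes et al., 2023). An input embedding $e\in\mathbb R^d$ gives a candidate output $u\in\mathbb R^d$ the score $u^\top We$, and a fact is recalled when its target has the highest score. Nichani et al. (2024) showed that Hebbian weights store $p$ random facts once $d^2$ exceeds $p$ by a polylogarithmic factor.

Giorlandino et al. (2026a) proposed a *decoupled* problem, in which the candidates are drawn afresh for each input. With the replica method they predicted a transition at the value $1/2$ of the load $p\log p/d^2$. They also observed that the two problems behave almost identically in simulations. Barnfield et al. (2026) proved the threshold $1/2$ for the original problem and conjectured a second-order correction. Giorlandino et al. (2026b) proved the threshold for the decoupled problem, including its rank-constrained version. Lee et al. (2026) determined the optimal fraction of recalled facts above capacity. These theorems locate the transition to within a factor $1+o(1)$.

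For the perceptron much more is known: the probability that random patterns can be stored is exactly a binomial tail (Wendel, 1962; Cover, 1965). We show that the decoupled memory has an equally exact description. Its storage probability is a tail probability of a sum of independent integer variables, each determined by the candidates of one input. This settles how sharp the decoupled transition is and how reliable storage can be below it. We then show that the decoupled problem predicts the failure probability of the original problem below capacity with vanishing *relative* error.

Our main tool is the kinematic formula for convex cones. It underlies the phase transitions of Amelunxen et al. (2014) and their Gaussian profile (Goldstein et al., 2017). McCoy & Tropp (2013) iterate it for several cones rotated independently in a common space. That setting does not cover the memory, because each fact constrains only $d$ of the $d^2$ directions and the problem is not rotation invariant in weight space. We instead apply the formula in the score space of one input at a time, and carry the result back to weight space with the Euler characteristic.

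## 2 THE TWO STORAGE PROBLEMS

**Original problem (OP).** Draw $e_1,\dots,e_p,u_1,\dots,u_p$ independently from $\mathcal N(0,I_d)$. The instance is *storable* if some $W\in\mathbb R^{d\times d}$ satisfies
$$u_\mu^\top We_\mu>u_\rho^\top We_\mu\qquad\text{for all }\mu\ne\rho .$$

**Decoupled problem (DP).** Each input has its own independent standard Gaussian candidates $u^{(\mu)}_1,\dots,u^{(\mu)}_p$, and the requirement is
$$u_\mu^{(\mu)\top} We_\mu>u_\rho^{(\mu)\top} We_\mu\qquad\text{for all }\mu\ne\rho .$$

We write $P_{\rm OP}(p,d)$ and $P_{\rm DP}(p,d)$ for the probabilities of storability. The phrase *at load $\alpha$* means that $d\to\infty$ with $p\log p/d^2\to\alpha\in(0,\infty)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

## 3 STORAGE PROBABILITY OF LINEAR ASSOCIATIVE MEMORIES

### 3.1 The exact formula

Take $m\ge2$ independent sequences of i.i.d. standard Gaussians, and call the first one the target. Truncating them after $j$ coordinates gives $m$ points of $\mathbb R^j$. Define
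$$J=\min\{j:\ \text{the truncated target lies outside the convex hull of the other }m-1\text{ points}\}.$$
Then $1\le J\le m-1$, and the target stays outside the hull for all $j\ge J$. The law of $J$ depends only on $m$ and is given in equation (4). Let $J_1,\dots,J_p$ be independent copies of $J$, and let $B\sim{\rm Bin}(p-1,\frac12)$ be independent of them.

We state the result for any model whose response to input $\mu$ is a linear function $A_\mu\theta\in\mathbb R^d$ of its parameters $\theta\in\mathbb R^N$.

**Theorem 1 (Exact Storage Probability).** *Let $p,d,N\ge1$ and $m\ge2$. Fix $A_1,\dots,A_p\in\mathbb R^{d\times N}$, and let $U^{(1)},\dots,U^{(p)}$ be independent standard Gaussian $m\times d$ matrices. The probability that some $\theta$ makes the first coordinate of $U^{(\mu)}A_\mu\theta$ strictly largest for every $\mu$ is at most*
$$\mathbb P\Big(\max_{\mu\le p}J_\mu\le d\ \text{ and }\ \sum_{\mu=1}^p(J_\mu-1)+B<N\Big).\tag{1}$$
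*Equality holds if, for every $S\subseteq[p]$, the matrix obtained by stacking $(A_\mu)_{\mu\in S}$ has rank $\min(d|S|,N)$. In particular, $P_{\rm DP}(p,d)$ equals (1) with $m=p\ge2$ and $N=d^2$.*

The last statement follows because $W\mapsto(We_\mu)_{\mu\in S}$ has rank $d\cdot\dim{\rm span}(e_\mu)_{\mu\in S}$. Thus, in the decoupled problem, no fixed input embedding or feature map improves on the Gaussian linear memory with the same number of parameters.

For $m=2$ we have $J=1$, and (1) is Cover's formula $\mathbb P(B<N)$. For $m=3$ we have $\mathbb P(J=1)=2/3$, which gives $P_{\rm DP}(3,2)=11/12$.

### 3.2 The critical window and the tails

For $z\sim\mathcal N(0,I_m)$, set
$$D^2=\min_{s\in\mathbb R}\Big\{(s-z_1)^2+\sum_{\rho=2}^m(z_\rho-s)_+^2\Big\},\qquad \Delta_m=\mathbb E D^2,\qquad \sigma_m^2={\rm Var}(D^2)-2\Delta_m.\tag{2}$$
We show below that $\Delta_m\sim2\log m$ and $\sigma_m^2\sim4\log m$. Let $p_*=\max\{p:\ p\Delta_p\le d^2\}$.

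**Theorem 2 (Critical Window of the Decoupled Problem).**

1. *At any load $\alpha$,*
$$P_{\rm DP}(p,d)=\Phi\Big(\frac{d^2-p\Delta_p}{\sigma_p\sqrt p}\Big)+O(p^{-1/2}).$$
2. *For all large $d$, we have $P_{\rm DP}(p,d)>\frac12$ if $p<p_*$, and $P_{\rm DP}(p,d)<\frac12$ if $p>p_*+1$.*
3. *If $x\in\mathbb R$ is fixed and $p=p_*+\lfloor xd/(\sqrt8\log d)\rfloor$, then $P_{\rm DP}(p,d)\to\Phi(-x)$.*

In terms of the load, the window has width $1/(\sqrt2\,d)$. Outside it, two causes of failure appear. The first is local: a target lies in the convex hull of its $p-1$ competitors. Let $a=a(p,d)=\mathbb P(J>d)$, with $m=p$, be the probability of this for one target. The second is collective: the facts together need more than $d^2$ parameters.

**Theorem 3 (Large Deviations of the Decoupled Problem).** *At load $\alpha$,*
$$a=\Big(\frac{(2\mathrm e+o(1))\log d}{d}\Big)^{d/2}.$$
*With $I(\alpha)=\alpha-\frac12-\frac12\log(2\alpha)$,*
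$$\begin{aligned}1-P_{\rm DP}&=1-(1-a)^p+\mathrm e^{-d^2(I(\alpha)+o(1))}&&\text{if }\alpha<\tfrac12,\\ P_{\rm DP}&=\mathrm e^{-d^2(I(\alpha)+o(1))}&&\text{if }\alpha>\tfrac12 .\end{aligned}$$

The quantity $a$ is classical. Kabluchko & Zaporozhets (2020) give exact expressions for it, and the constant $2\mathrm e$ is familiar from Donoho & Tanner (2009). We include a short proof of the estimate we need.

### 3.3 Return to the original problem

Formula (1) does not hold for shared outputs. When $p=3$ and $d=2$, one can solve $W^\top(u_\rho-u_3)=e_\rho/\|e_\rho\|-e_3/\|e_3\|$ for $\rho=1,2$. This matrix stores all three facts, so $P_{\rm OP}(3,2)=1$. In high dimension and below capacity, however, the two problems agree very closely.

**Theorem 4 (Failure Probability of the Original Problem).** *At load $\alpha\in(0,\frac12)$ and for large $d$, the probability that the outputs are in convex position but (OP) is not storable is at most $\exp(-d^{1.004})$. Moreover,*
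$$1-P_{\rm OP}=pa\,\big(1+O(d^{-d/3})\big),\qquad \frac{1-P_{\rm OP}}{1-P_{\rm DP}}=1+O(d^{-d/3}).$$

So when storage fails below capacity, it is almost always because one output lies in the convex hull of the others.

### 3.4 Ideas behind the derivation

The scores that recall a fact form the interior of the cone
$$T=\{z\in\mathbb R^m:\ z_1\ge z_\rho\text{ for all }\rho\}.$$
The variable $D$ in (2) is the distance from $z$ to $T$. The minimiser $s$ solves
$$s-z_1=\sum_{\rho\ge2}(z_\rho-s)_+ .\tag{3}$$
Almost surely, the projection of $z$ lies in the relative interior of a face of codimension $\kappa=\#\{\rho\ge2:z_\rho>s\}$. The numbers $w_k=\mathbb P(\kappa=k)$ are the level probabilities of the tree order (Robertson et al., 1988). Appendix A shows that
$$\mathbb P(J\le j)=2(w_{j-1}+w_{j-3}+\cdots),\qquad w_k=\binom{m-1}{k}\beta_k\,\mathbb E\,\Phi\Big(\frac{z_1}{\sqrt{k+1}}\Big)^{m-1-k}.\tag{4}$$
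Here $\beta_k$ is the probability that $z_2,\dots,z_{k+1}$ all exceed the mean of $z_1,\dots,z_{k+1}$.

A Gardner calculation studies the volume of the solution set. We study its Euler characteristic. The set is open and convex, so this is $(-1)^N$ if it is nonempty and $0$ otherwise. An annealed average therefore gives the storage probability exactly. Inside the average, each cone constraint can be replaced by $\kappa$ random linear equations, with sign $(-1)^\kappa$. What remains is a rank computation.

For Theorem 4, we project out a few atypical embeddings, store the remaining facts with very high probability, and restore the discarded facts by a small perturbation.

## 4 CONCLUDING PERSPECTIVES

The decoupled memory is exactly solvable, and below capacity its solution gives the failure probability of the original memory. We have not determined the critical window of the original problem, nor whether its collective failure exponent is also $I(\alpha)$. Rank-constrained weights are outside our method as well, because their solution sets are not convex.

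## A EXACT ANALYSIS OF THE DECOUPLED PROBLEM

### A.1 Classical tools

All cones are convex and polyhedral. The Euler characteristic $\chi$ is the linear functional on the span of indicators of polyhedra that assigns $(-1)^{\dim K}$ to every nonempty relatively open convex polyhedron $K$. For a closed cone $K$, let $v_j(K)$ be the probability that the projection of a standard Gaussian onto $K$ lies in the relative interior of a $j$-dimensional face. Thus $w_k=v_{m-k}(T)$.

**Theorem A.1** (see Amelunxen & Lotz, 2017). *Let $K,K'\subseteq\mathbb R^m$ be closed cones and let $O$ be a Haar orthogonal matrix.*

1. *(Gauss–Bonnet) $\chi(K)=\sum_j(-1)^jv_j(K)$, and this is zero unless $K$ is a subspace.*
2. *(Sommerville) $\sum_F(-1)^{\dim F}v_j(F)=(-1)^jv_j(K)$, where $F$ runs over the nonempty faces of $K$.*
3. *(Kinematic formula) $\mathbb E\,v_k(K\cap OK')=\sum_{i,j:\,(i+j-m)_+=k}v_i(K)v_j(K')$.*

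**Theorem A.2** (Rado, 1942; see Lovász, 1977). *For subspaces $V_1,\dots,V_n$ of $\mathbb R^N$, the largest rank of a family of vectors $x_i\in V_i$ is $\min_{I\subseteq[n]}\{\dim\sum_{i\in I}V_i+n-|I|\}$.*

Independent vectors with densities on the $V_i$ attain this rank almost surely, since some minor of that size is a nonzero polynomial.

### A.2 Replacing a cone by equations

Let $H_j\subseteq\mathbb R^m$ be a fixed subspace of dimension $j$.

**Lemma 1.** *For every relatively open cone $K\subseteq\mathbb R^N$ and every linear map $\Lambda:\mathbb R^N\to\mathbb R^m$,*
$$\mathbb E\,\chi\big(K\cap\Lambda^{-1}(O\,{\rm int}\,T)\big)=\sum_k(-1)^kw_k\,\mathbb E\,\chi\big(K\cap\Lambda^{-1}(OH_{m-k})\big).$$

*Proof.* Let $K'\subseteq\mathbb R^m$ be a relatively open cone. The sets $K\cap\Lambda^{-1}K'$ and $\Lambda K\cap K'$ are relatively open, and one is empty exactly when the other is. When they are nonempty, their dimensions differ by $\dim K-\dim\Lambda K$. Hence
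$$\chi(K\cap\Lambda^{-1}K')=(-1)^{\dim K-\dim\Lambda K}\chi(\Lambda K\cap K').$$
The sign does not depend on $K'$, so we may assume that $\Lambda$ is the identity on $\mathbb R^m$. The indicator of a relatively open cone is a linear combination of indicators of closed cones. By linearity, we may therefore take $K$ closed.

For any closed cone $F$, parts 1 and 3 of Theorem A.1 give
$$\mathbb E\chi(K\cap OF)=\sum_{i,j}v_i(K)v_j(F)(-1)^{(i+j-m)_+}=\sum_jv_j(F)\,\mathbb E\chi(K\cap OH_j).$$
Expanding $\prod_{\rho\ge2}(\mathbf 1\{z_1\ge z_\rho\}-\mathbf 1\{z_1=z_\rho\})$ gives $\mathbf 1_{{\rm int}\,T}=\sum_F(-1)^{m-\dim F}\mathbf 1_F$, summed over the faces of $T$. Sum the last display with these signs. By part 2, the coefficient of $\mathbb E\chi(K\cap OH_j)$ is $(-1)^{m-j}v_j(T)$. ∎

### A.3 Proof of Theorem 1

**A signed formula.** Assume the rank condition, and let $P$ be the probability that a solution exists. Let $O_1,\dots,O_p$ be independent Haar matrices. By rotation invariance of the $U^{(\mu)}$,
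$$(-1)^NP=\mathbb E\,\chi\{\theta:\ U^{(\mu)}A_\mu\theta\in O_\mu\,{\rm int}\,T\ \text{ for all }\mu\}.$$
For $\mu=1,\dots,p$ in turn, condition on everything except $O_\mu$ and apply Lemma 1 with $\Lambda=U^{(\mu)}A_\mu$. At each stage the other constraints are strict homogeneous inequalities or homogeneous equations. They define a relatively open cone or the empty set, so the lemma applies. We obtain
$$P=\mathbb E\,(-1)^{\sum_\mu\kappa_\mu-r}.$$
Here the $\kappa_\mu$ are independent copies of $\kappa$. The integer $r$ is the rank of a system that has, for each $\mu$, exactly $\kappa_\mu$ rows of the form $g^\top A_\mu$, with independent standard Gaussian vectors $g$. By Theorem A.2, almost surely
$$r=\min_{S\subseteq[p]}\Big\{\min(d|S|,N)+\sum_{\mu\notin S}\kappa_\mu\Big\}=\min\Big\{N,\sum_\mu\min(\kappa_\mu,d)\Big\}.$$
Put $f(y)=\mathbb E[(-1)^{(\kappa-d)_+}y^{\min(\kappa,d)}]$, and write $[y^n]$ for the coefficient of $y^n$. Then
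$$P=\sum_{n\ge0}(-1)^{(n-N)_+}\,[y^n]f(y)^p.\tag{5}$$

**Removing the signs.** Apply (5) to a single input with $A_1=I_j$. This gives $\mathbb P(J\le j)=\mathbb E(-1)^{(\kappa-j)_+}$ for $j\ge1$. The identity also holds for $j=0$, by Gauss–Bonnet.

For $k\ge1$, subtract the identity at $j=k-1$ from that at $j=k+1$. For $k=0$, add the identities at $j=0$ and $j=1$. In both cases,
$$w_k=\tfrac12\,\mathbb P(J\in\{k,k+1\}).$$
Thus
$$\kappa\overset{\rm law}=J-1+b,\qquad b\text{ an independent fair bit}.\tag{6}$$
It follows that
$$f(y)=\frac{1+y}2\,\mathbb E[y^{J-1};\,J\le d].$$
Indeed, both sides have degree at most $d$, their coefficients below degree $d$ agree, and both equal $\mathbb P(J\le d)$ at $y=1$.

With $\Xi=\sum_\mu(J_\mu-1)+B$, equation (5) becomes
$$P=\mathbb E\big[(-1)^{(\Xi+b-N)_+};\ \max_\mu J_\mu\le d\big].$$
Averaging over $b$ turns the sign into $\mathbf 1\{\Xi<N\}$. This is (1).

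**Arbitrary matrices.** Tuples $(A_\mu)$ that satisfy the rank condition are dense. For fixed outputs, the existence of a solution is an open condition on $(A_\mu)$. Fatou's lemma therefore gives the upper bound in general. ∎

The first identity in (4) follows from (6). For the second, note from (3) that the competitors exceeding $s$ are exactly $2,\dots,k+1$ if and only if these are exactly the competitors exceeding the mean of $z_1,\dots,z_{k+1}$. That mean is independent of the deviations of $z_1,\dots,z_{k+1}$ from it.

## B ASYMPTOTICS OF THE DECOUPLED PROBLEM

### B.1 The cost of one association

We use the conic Steiner formula (McCoy & Tropp, 2014): conditionally on $\kappa$, the variable $D^2$ is chi-squared with $\kappa$ degrees of freedom. Consequently $\mathbb E\kappa=\Delta_m$, ${\rm Var}\,\kappa=\sigma_m^2$, and
$$\mathbb E\,y^\kappa=\mathbb E\,\mathrm e^{\lambda D^2/2},\qquad\lambda=1-y^{-2},\quad y>0.\tag{7}$$

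**Lemma 2.** *As $m\to\infty$:*

1. *$\Delta_m\sim2\log m$, $\sigma_m^2\sim4\log m$, and $\mathbb E|\kappa-\Delta_m|^3=O(\sigma_m^3)$.*
2. *$0\le\Delta_{m+1}-\Delta_m=o(\log m/m)$.*
3. *$\mathbb E\,y^\kappa=m^{y^2-1+o(1)}$ for each fixed $y>0$.*

*Proof.* Put $\tau=\sqrt{2\log m}$. Fix $x>-1$ and condition on a value $z_1=-(x+o(1))\tau$. We claim that, in probability,
$$s/\tau\to1,\qquad D/\tau\to1+x,\qquad (s-z_1)/D\to1.\tag{8}$$
First, $s\le\max_\rho z_\rho=(1+o(1))\tau$. If $s\le(1-2\varepsilon)\tau$, the right side of (3) is at least $\varepsilon\tau\,\#\{\rho\ge2:z_\rho>(1-\varepsilon)\tau\}$. This count tends to infinity, while the left side of (3) is $O(\tau)$. Hence $s/\tau\to1$. By (3) again,
$$0\le D^2-(s-z_1)^2\le(s-z_1)\max_{\rho\ge2}(z_\rho-s)_+=o(\tau^2),$$
which proves (8).

*Part 1.* The function $D$ is 1-Lipschitz. So $\xi=D-\mathbb ED$ satisfies $\mathbb E\xi^2\le1$ and $\mathbb P(|\xi|\ge t)\le2\mathrm e^{-t^2/2}$. By (8) with $x=0$, we have $\mathbb ED\sim\tau$. Gaussian integration by parts and (8) give
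$$\mathbb E[z_1\xi]=-\mathbb E[(s-z_1)/D;\ D>0]\to-1,$$
so $\mathbb E\xi^2\to1$. Thus $\Delta_m\sim\tau^2$, ${\rm Var}(D^2)\sim4\tau^2$ and $\sigma_m^2\sim2\tau^2$. Since $\kappa=\mathbb E[D^2\mid\kappa]$, Jensen's inequality gives
$$\mathbb E|\kappa-\Delta_m|^3\le\mathbb E|D^2-\Delta_m|^3=O(\tau^3).$$

*Part 2.* Monotonicity is clear from (2). Let $h(S,s)$ be the objective in (2) with the sum restricted to $\rho\in S$. Each summand is nonincreasing in $s$, so
$$h(S,s)+h(S',s')\ge h(S\cup S',\max(s,s'))+h(S\cap S',\min(s,s')).$$
Hence $S\mapsto\min_sh(S,s)$ is submodular, and $\Delta_m$ is concave in $m$. Its increment is therefore at most $(\Delta_m-\Delta_{\lfloor m/2\rfloor})/(m/2)=o(\log m/m)$.

*Part 3.* By (7), the tail bound on $\xi$ and Laplace's method,
$$\limsup\frac{\log\mathbb Ey^\kappa}{\log m}\le\max_x\{\lambda(1+x)^2-x^2\}=y^2-1.$$
The maximum is attained at $x=y^2-1>-1$. For the matching lower bound, restrict (7) to the event $|z_1+x\tau|\le1$, which has probability $m^{-x^2+o(1)}$, and apply (8). ∎

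### B.2 Proof of Theorem 3

Take $m=p$, and note that $\log(p/d)\sim\log d$.

**Upper bound on $a$.** Bound $D^2$ using a deterministic $s>0$ in (2). We have $\mathbb E\exp((z_2-s)_+^2/2)\le1+\phi(s)/s$. For $y\ge1$, equations (6) and (7) then give
$$a\le\mathbb P(\kappa\ge d)\le y^{-d}\,\mathbb Ey^\kappa\le y^{1-d}\exp\big((y^2-1)s^2/2+p\phi(s)/s\big).$$
With $s^2=2\log(p/d)$ and $y^2=d/s^2$, this is at most $(\mathrm es^2/d)^{d/2}\mathrm e^{o(d)}$.

**Lower bound on $a$.** Define $r$ by $(p-1)\Phi(-r)=d\log^2d$, so that $r^2\sim2\log d$. In a fixed unit direction, all competitors project below $r$ with probability at most $\mathrm e^{-d\log^2d}$. Take a union bound over a $1/d$-net of the sphere of size at most $(3d)^d$. All competitors have norm at most $2\sqrt d$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, their convex hull contains the centred ball of radius $r-2/\sqrt d$. The independent target falls in that ball with probability $(\mathrm er^2/d)^{d/2}\mathrm e^{o(d)}$.

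**The collective term.** By Theorem 1,
$$P_{\rm DP}=(1-a)^p\,\mathbb P(\Xi<d^2\mid\max_\mu J_\mu\le d),$$
and $(1-a)^p\to1$. For fixed $y>0$, Lemma 2 and (6) give $\mathbb Ey^{J-1}=p^{y^2-1+o(1)}$. Conditioning on $J\le d$ preserves this, because
$$\mathbb E[y^{J-1};J>d]\le2^{-d}\,\mathbb E(2y)^{J-1}\le2^{-d}p^{O(1)}.$$
Since $B\le p=o(d^2)$, for every real $t$ we obtain
$$d^{-2}\log\mathbb E[\mathrm e^{t\Xi}\mid\max_\mu J_\mu\le d]\to\alpha(\mathrm e^{2t}-1).$$
The limit is finite and differentiable. By the Gärtner–Ellis theorem, the conditional law of $\Xi/d^2$ satisfies a large deviation principle at speed $d^2$, with rate
$$\frac x2\log\frac{x}{2\alpha}-\frac x2+\alpha\qquad(x\ge0).$$
This function is continuous and convex, vanishes at $x=2\alpha$, and equals $I(\alpha)$ at $x=1$. Both formulas follow. ∎

### B.3 Proof of Theorem 2

By (6), $\Xi+b$ has the law of $\sum_\mu\kappa_\mu$. Theorem 1 gives
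$$\mathbb P\Big(\sum_\mu\kappa_\mu\le d^2-1\Big)-pa\le P_{\rm DP}\le\mathbb P\Big(\sum_\mu\kappa_\mu\le d^2\Big).$$
Part 1 follows from the Berry–Esseen theorem, Lemma 2 and the bound on $a$.

By Lemma 2, $p_*\log p_*\sim d^2/2$. Since $\Delta_p$ is nondecreasing, $d^2-p\Delta_p$ is at least $\Delta_p$ for $p=p_*-1$ and at most $-\Delta_p$ for $p=p_*+2$. At these two values, the argument of $\Phi$ has modulus at least $(1-o(1))\sqrt{\log p/p}$, which dominates the error in part 1. Also, $P_{\rm DP}$ is nonincreasing in $p$, because deleting inputs and competitors preserves storability. This proves part 2.

For $p\sim p_*$, Lemma 2 shows that the increments of $p\Delta_p$ are $(4+o(1))\log d$ and that $\sigma_p\sqrt p\sim\sqrt2\,d$. Part 3 now follows from part 1. ∎

## C FAILURE PROBABILITY OF THE ORIGINAL PROBLEM

Let $U,E\in\mathbb R^{p\times d}$ have rows $u_\rho^\top$ and $e_\mu^\top$, and let $E_S$ consist of the rows indexed by $S$. The score matrix is $UWE^\top$. Put
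$$G=UU^\top-dI,\qquad F=EE^\top-dI,\qquad L=d^{1/200},\qquad\tau=\sqrt{2\log p}.$$
The norm $\|\cdot\|$ of a matrix is its operator norm. Constants $C,c>0$ depend only on $\alpha$, and $d$ is large.

We use three standard facts about standard Gaussian measure $\gamma$. For the first two see Vershynin (2018). The third is due to Royen (2014).

- **Concentration.** If $\gamma(\mathcal A)\ge\mathrm e^{-u}$, a standard Gaussian lies within distance $\sqrt{2u}+t$ of $\mathcal A$ except with probability $\mathrm e^{-t^2/2}$. An $n\times d$ Gaussian matrix has norm at most $\sqrt n+\sqrt d+t$, and least singular value at least $\sqrt n-\sqrt d-t$, except with probability $2\mathrm e^{-t^2/2}$.
- **Hanson–Wright.** $|g^\top Ag-{\rm tr}A|\le C(\sqrt q\|A\|_F+q\|A\|)$ except with probability $2\mathrm e^{-q}$.
- **Gaussian correlation.** $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for closed, origin-symmetric convex sets.

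Call an instance *incoherent* if all entries of $G$ and $F$ have modulus at most $d^{3/4}$. Call it *positively storable* if some $W$ stores it with all target scores positive.

### C.1 Incoherent instances

**Proposition 1.** *At load $\alpha\in(0,\frac12)$, the probability that an instance is incoherent but not positively storable is $O(\mathrm e^{-dL})$.*

The plan of repairing a Hebbian solution comes from Barnfield et al. (2026). To reach this failure probability, we first project the Hebbian matrix onto a convex set of large Gaussian measure, as in discrepancy theory (Rothvoss, 2017).

*Proof.* Set
$$\Sigma=E^\top E/p,\qquad Q=E\Sigma^{-1/2}/\sqrt p,\qquad Z=U^\top Q,\qquad\bar U=U-QZ^\top.$$
The columns of $Q$ are orthonormal. So $Z$ is a standard Gaussian $d\times d$ matrix, independent of $(E,\bar U)$. A *sign matrix* is an element of $\{0,\pm1\}^{p\times p}$.

**Step 0: uniform estimates.** Except with probability $O(\mathrm e^{-dL})$, the following hold.

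(a) $\|\Sigma-I\|=o(1)$, $\|Z\|\le C\sqrt{dL}$ and $\|Z\|_F=(1+o(1))d$.

(b) $\|E_S\|^2\le CL(d+|S|)$ for all $S\subseteq[p]$.

(c) For all $k\ge1$ and every sign matrix $Y$ with $k$ nonzero entries,
$$\|E^\top YE-{\rm tr}(Y)I\|_F\le C\big(d\sqrt k+L(d+k)\|Y\|\big).$$

(d) For all $k\ge1$ and all sign matrices $Y,Y'$ with at most $k$ nonzero entries each,
$$|\langle Y',GYF\rangle|\le CL(d+k)\|Y'FY^\top\|_F.$$

Items (a) and (b) follow from concentration and a union bound. For (c) and (d), there are at most $(2p^2+1)^k\le\mathrm e^{Lk/10}$ sign matrices with at most $k$ nonzero entries. It thus suffices to prove each inequality for fixed matrices with failure probability $2\mathrm e^{-q}$, where $q=L(d+k)$.

For (d), write $\langle Y',GYF\rangle=\langle G,Y'FY^\top\rangle$. Conditionally on $E$, this is a centred quadratic form in $U$ with matrix $(Y'FY^\top)\otimes I_d$. Hanson–Wright gives the bound, since $q\ge d$.

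For (c), restrict $Y$ to the set $S$ of at most $2k$ indices that it uses. Each entry of $E_S^\top YE_S-{\rm tr}(Y)I$ is centred with variance at most $2k$. Hence the set of $|S|\times d$ matrices $X$ with
$$\|X^\top YX-{\rm tr}(Y)I\|_F\le3d\sqrt k\quad\text{and}\quad\|X\|\le C\sqrt{d+k}$$
has Gaussian measure at least $1/2$. Except with probability $\mathrm e^{-q}$, some such $X$ has $\|E_S-X\|_F\le C\sqrt q$. Then $\|E_S^\top YE_S-X^\top YX\|_F\le Cq\|Y\|$, which proves (c).

**Step 1: an approximate solution.** Under (a) and incoherence, the rows of $QZ^\top$ have norm at most $Cd\sqrt{L/p}\le L$. Thus all rows of $\bar U$ and $E$ have norm at most $(1+d^{-1/5})\sqrt d$. This last property depends only on $(E,\bar U)$. Condition on any pair $(E,\bar U)$ that has it, and define
$$\mathcal C=\big\{V\in\mathbb R^{d\times d}:\ \|V\|\le3\sqrt d,\quad|\bar u_\mu^\top Ve_\mu|\le d,\quad|\bar u_\rho^\top Ve_\mu|\le d\tau\ \text{ for all }\mu\text{ and }\rho\ne\mu\big\}.$$
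A standard Gaussian $V$ satisfies the norm constraint, and each diagonal constraint, with probability at least $1/2$. It satisfies each off-diagonal constraint with probability at least $1-3/p$. Gaussian correlation gives $\gamma(\mathcal C)\ge\mathrm e^{-Cp}$. So, except with probability $\mathrm e^{-dL}$ over $Z$, there is $V\in\mathcal C$ with
$$\|V-Z\|_F\le C\sqrt p+\sqrt{2dL}=o(d).$$

The rest of the proof is deterministic. Assume incoherence, (a)–(d), and the existence of $V$. Put
$$W_0=V/d,\qquad M=\frac{\Sigma^{-1/2}Z^\top V}{d\sqrt p},\qquad t={\rm tr}M.$$
By (a),
$$t=(1+o(1))\frac d{\sqrt p}=(1+o(1))\frac{\tau}{\sqrt{2\alpha}},\qquad\|M\|\le\frac Ld,\qquad\|M\|_F\le\frac L{\sqrt d}.$$
The scores decompose as
$$UW_0E^\top=tI+\bar UW_0E^\top+R_0,\qquad R_0=EME^\top-tI.\tag{9}$$
The entries of the middle term have modulus at most $1$ on the diagonal and at most $\tau$ elsewhere. Since $\alpha<\frac12$, we have $t-\tau\to\infty$. It remains to cancel $R_0$ up to bounded entries.

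**Step 2: the large entries of $R_0$.** Let $Y_0$ keep the entries of $R_0$ of modulus at least $1$, with zeros elsewhere. By incoherence and the bound on $\|M\|$, each entry has modulus at most $3L$.

Suppose column $\mu$ of $Y_0$ has $n$ nonzero off-diagonal entries, in rows $S$. By (b),
$$n\le\|E_SMe_\mu\|^2\le CL^3(d+n)/d,$$
so $n\le CL^3$. The same argument applies to rows. Thus every row and column of $Y_0$ has at most $L^4$ nonzero entries. In particular, every sign matrix with this support has operator norm at most $L^4$.

Let $Y={\rm sign}(Y_0)$ have $k$ nonzero entries. By (c),
$$k\le\langle Y,R_0\rangle=\langle E^\top YE-{\rm tr}(Y)I,\,M\rangle\le CL\sqrt{dk}+CL^6(d+k)/\sqrt d.$$
Hence $k\le k_0:=\lfloor L^3d\rfloor$.

**Step 3: first repair.** Let $W_1=U^\top Y_0E/d^2$ and
$$R_1=Y_0-UW_1E^\top=-\frac{GY_0+Y_0F}{d}-\frac{GY_0F}{d^2}.$$
The first term on the right has entries of modulus at most $6L^5d^{-1/4}=o(1)$.

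Let $Y'$ be a sign matrix with $k'\le k_0$ nonzero entries, and let $Y$ be any sign matrix supported on the support of $Y_0$. The product $Y'FY^\top$ involves a principal submatrix of $F$ of size at most $2k_0$. By (b), that submatrix has norm at most $CL^4d$. Therefore
$$\|Y'FY^\top\|_F\le\sqrt{k'}\cdot CL^4d\cdot L^4,$$
and (d) gives $|\langle Y',GYF\rangle|\le CL^{12}d^2\sqrt{k'}$.

The matrix $Y_0/(3L)$ is a convex combination of such matrices $Y$. So the moduli of any $k'\le k_0$ entries of $R_1$ sum to at most
$$CL^{13}\sqrt{k'}+o(1)\,k'.$$
At $k'=k_0$ this is less than $k_0$, so fewer than $k_0$ entries of $R_1$ have modulus at least $1$. Let $Y_1$ keep these entries. Applying the bound to them shows that their number, and then the sum of their moduli, is at most $CL^{26}$.

**Step 4: second repair.** Let $W_2=U^\top Y_1E/d^2$. Expanding as in Step 3 and using incoherence, every entry of $UW_2E^\top-Y_1$ has modulus at most $CL^{26}d^{-1/4}=o(1)$. Hence, entrywise,
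$$R_0-U(W_1+W_2)E^\top=(R_0-Y_0)+(R_1-Y_1)+o(1),$$
and these entries have modulus at most $3$. By (9), the matrix $W_0-W_1-W_2$ has target scores at least $t-4$ and competing scores at most $\tau+3$. It stores the instance positively. ∎

### C.2 Proof of Theorem 4

**Removing atypical embeddings.** For $\mathcal B\subset[p]$, define the *reduced instance* as follows. Delete the pairs indexed by $\mathcal B$. Project the remaining inputs orthogonally to ${\rm span}(e_j)_{j\in\mathcal B}$, and the remaining outputs orthogonally to ${\rm span}(u_j)_{j\in\mathcal B}$. For fixed $\mathcal B$, conditionally on the deleted vectors, this is a standard Gaussian instance of size $(p-|\mathcal B|,d-|\mathcal B|)$.

Start with $\mathcal B=\emptyset$. While the reduced instance is not incoherent in its own dimension, add to $\mathcal B$ the one or two indices of an offending entry.

Let $n=\lceil d^{2/3}\rceil$, and fix a sequence of $n$ disjoint index sets of size one or two. Whether a set offends at its step depends only on its own vectors and those of the earlier sets. Conditionally on the earlier vectors, it offends with probability at most $4\mathrm e^{-c\sqrt d}$, by Hanson–Wright. The procedure therefore lasts $n$ steps with probability at most
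$$(4p^2\mathrm e^{-c\sqrt d})^n\le\mathrm e^{-cd^{7/6}/2}.$$

There are $\mathrm e^{o(d)}$ sets $\mathcal B$ of size at most $2n$, and the loads of their reduced instances tend to $\alpha$ uniformly. Apply Proposition 1 to each of them. Except with probability $\exp(-d^{1.004})$, the procedure ends with a set $\mathcal B$, of size at most $2n$, whose reduced instance is positively storable.

**Restoring the deleted facts.** Compose a positive solution of the reduced instance with the two projections. This gives a matrix $W$ with $We_j=0$ and $u_j^\top W=0$ for $j\in\mathcal B$. Every input outside $\mathcal B$ is recalled against all $p$ outputs, because its target scores positively and the deleted outputs score zero.

Suppose the outputs are in convex position. For each $j\in\mathcal B$, choose $v_j$ with $u_j^\top v_j>u_\rho^\top v_j$ for all $\rho\ne j$. The inputs $(e_j)_{j\in\mathcal B}$ are almost surely linearly independent, so some $W'$ satisfies $W'e_j=v_j$ for all $j\in\mathcal B$. For small $\varepsilon>0$, the matrix $W+\varepsilon W'$ stores every fact. This proves the first assertion.

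**The probability of convex position.** Convex position is necessary for storage. Let $a_2$ be the probability that neither $u_1$ nor $u_2$ is a vertex of the convex hull of the outputs. Bonferroni's inequalities give
$$pa-p^2a_2\le1-P_{\rm OP}\le pa+\exp(-d^{1.004}).\tag{10}$$
A polytope is the convex hull of its vertices, so $a_2=\mathbb E[\gamma(K)^2]$ with $K={\rm conv}(u_3,\dots,u_p)$.

Except with probability $\mathrm e^{-cd\log^2d}$, the points defining $K$ have norm at most $\sqrt d\log d$. Urysohn's inequality, with $\mathbb B$ the unit ball and $g$ standard Gaussian, then gives
$$\Big(\frac{{\rm vol}\,K}{{\rm vol}\,\mathbb B}\Big)^{1/d}\le\frac{\mathbb E_g\max_{\rho\ge3} g^\top u_\rho}{\mathbb E\|g\|}\le C\log^{3/2}d.$$
On this event $\gamma(K)\le(2\pi)^{-d/2}{\rm vol}\,K\le(C\log^3d/d)^{d/2}$. Hence $a_2\le d^{-d+o(d)}$, whereas $a=d^{-d/2+o(d)}$ by Theorem 3.

Equation (10) now gives $1-P_{\rm OP}=pa(1+O(d^{-d/3}))$. Theorem 3 gives the same estimate for $1-P_{\rm DP}$, and dividing the two completes the proof. ∎
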